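\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal A}
\newcommand{\Ao}{\mathcal A_{\mathrm o}}
\newcommand{\Aex}{\mathcal A_{\mathrm{ex}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\Aut}{\operatorname{Aut}_\nu(\mathcal C)}
\newcommand{\id}{\mathrm{id}}

\title{Decoding and Reweighting: A Short Proof of Identifiability\\ and Extrapolation in Concept Modulation Models}
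\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two conditional latent variable models can fit the same data while using different latent coordinates and making different predictions under new conditions.
For concept modulation models, Yi, Lu, Squires and Ravikumar proved that two such models are related by an invertible latent transition, and that they agree at a new attribute exactly when this transition preserves a log-density ratio.
We give a simpler proof of both statements in full generality.
We define the transition everywhere, using a left inverse of one mixing embedding, and obtain transport of the latent laws first.
Preservation of null sets then becomes a consequence of transport.
Extrapolation follows by reweighting a single observed law.
The proof forms no mixture of laws, compares no embedded reference measures, and uses no Jacobian factor.
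We also recover the accompanying density characterization and the affine and interaction criteria.
\end{abstract}

\section{Introduction}\label{sec:intro}

A conditional generative model is usually fitted at a few values of an attribute, such as an environment or a perturbation, and then queried at others.
This practice raises two questions.
The question of \emph{identifiability} is how two models that fit the observed conditions can differ internally.
The question of \emph{extrapolation} is whether those differences can surface under a new condition.

Answers are known for particular families, including nonlinear ICA \citep{hyvarinen2019,khemakhem2020} and additive perturbation models \citep{vonkugelgen2025}.
General frameworks for identifiability were developed by \citet{xi2023} and \citet{squires2026}.
Building on the latter, \citet{yi2026} treat both questions for \emph{concept modulation models} (CMMs).
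Their main result has two parts.
The lifting theorem turns agreement on observed attributes into an invertible map $\tau$ between the latent spaces.
The extrapolation theorem characterizes agreement at any further attribute by the preservation under $\tau$ of a log-density ratio, the \emph{attribute potential}.
Appendix~\ref{app:related} describes the earlier work and the ideas we take from it.

The proof of \citet{yi2026} is elementary, but much of it is spent following a reference measure $\nu$ through the construction.
It first compares the images of $\nu$ under the two mixing embeddings $g,g'$, in order to define $\tau=g^{-1}\circ g'$ and show that it preserves null sets.
Only then does it transport the latent laws.
For extrapolation it passes through a separate density theorem, in which a generalized Jacobian of $\tau$ is introduced and then cancelled.

We work with the latent laws directly.
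If $h$ is a left inverse of $g$, then $\tau=h\circ g'$ is defined everywhere, and applying $h$ to the equality of the embedded laws already gives transport.
Moreover, a map that transports one law also transports all of its reweightings.
Since every attribute reweights the anchor law, this gives the extrapolation criterion.

The theorems are due to \citet{yi2026}, and we keep their numbering. This note contributes the following proofs:
\begin{itemize}
\item \textbf{Identifiability by decoding:}
We derive the lifting theorem (Theorem~\ref{thm:lift}) from a left-inverse identity (Lemma~\ref{lem:decode}).
The argument includes the stronger version established in the appendix of \citet{yi2026}.

\item \textbf{Extrapolation by reweighting:}
We derive the extrapolation theorem (Theorem~\ref{thm:extra}) from one pushforward identity.
The density characterization (Theorem~\ref{thm:density}) is no longer a prerequisite.

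\item \textbf{Algebraic criteria:}
Reweighting also shows that potentials need only be compared up to constants.
This shortens the proof of the affine criterion (Theorem~\ref{thm:affine}) and reduces the interaction criterion (Corollary~\ref{cor:inter}) to an induction.
\end{itemize}

\section{The setting: Concept modulation models}\label{sec:setting}

\subsection{Preliminaries and notation}

Every space below is standard Borel, and every map is measurable.
We write $f_\sharp\rho$ for the pushforward of a measure $\rho$ by a map $f$, and $K\rho$ for its image under a Markov kernel $K$.
For a function $u\ge0$, the measure with density $u$ relative to $\rho$ is $u\cdot\rho$.
Pushforward and reweighting are related by
\begin{equation}\label{eq:reweight}
f_\sharp\bigl((u\circ f)\cdot\rho\bigr)=u\cdot f_\sharp\rho ,
\end{equation}
because both sides give a set $E$ the mass $\int(\mathbf 1_Eu)\circ f\,d\rho$.
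The symbol $\ll$ denotes absolute continuity, and $\sim$ denotes equality of null sets.

Fix a $\sigma$-finite measure $\nu$ on the concept space $\cC$.
By a \emph{law} we mean a probability measure $\rho\ll\nu$.
For kernels on $\cC$, we write $K\doteq K'$ if $K\rho=K'\rho$ for every law $\rho$.
A map $\tau\colon\cC\to\cC$ is a \emph{transition}, written $\tau\in\Aut$, if there is a map $\sigma\colon\cC\to\cC$ with
\[
\sigma\circ\tau=\tau\circ\sigma=\id\quad\nu\text{-a.e.},
\qquad \tau_\sharp\nu\sim\nu,
\qquad \sigma_\sharp\nu\sim\nu .
\]
Such a $\tau$ restricts to a bijection between the conull sets $\{\sigma\circ\tau=\id\}$ and $\{\tau\circ\sigma=\id\}$.

An \emph{embedding} $g$ of $\cC$ is a bimeasurable injection: its image is measurable, and so is its inverse on that image.
Extending this inverse by a constant gives a measurable map $h$ on the whole target space with $h\circ g=\id$.
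We call $h$ a \emph{left inverse} of $g$.
Note that $g(h(y))=y$ exactly when $y\in g(\cC)$.

\subsection{Concept modulation models}

The next two definitions are those of \citet{yi2026}.

\begin{definition}[CMM class]
A \emph{CMM} is a triple $M=(Q,B,K)$ of Markov kernels
\[
\cA\xrightarrow{\;Q\;}\mathcal L\xrightarrow{\;B\;}\cC\xrightarrow{\;K\;}\cX
\]
between spaces of attributes, modulators, concepts and features.
At attribute $a$ its concept distribution is $\mu_a=BQ(\cdot\mid a)$, assumed to be a law, and its feature distribution is $K\mu_a$.
A \emph{CMM class} has the form $\cM=\cQ\times\{B\}\times\cK$.
Primes denote the objects of a second model $M'=(Q',B,K')$.
The two models are \emph{feature equivalent on} $\Ao\subseteq\cA$ if $K\mu_a=K'\mu'_a$ for all $a\in\Ao$.
\end{definition}

\begin{definition}[Blackwell reducibility]\label{def:br}
The class $\cK$ is \emph{$\nu$-Blackwell reducible} if there are a space $\widetilde\cX$, a family $\cG$ of embeddings $\cC\to\widetilde\cX$, and a kernel $\widetilde K$ from $\widetilde\cX$ to $\cX$ with two properties.
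First, each $K\in\cK$ satisfies $K\doteq\widetilde Kg_\sharp$ for some $g\in\cG$.
Second, $\widetilde K$ is injective on $\{g_\sharp\rho: g\in\cG,\ \rho\text{ a law}\}$.
\end{definition}

The embeddings need not share an image, as our running example shows.

\begin{example}[Running example]\label{ex:circle}
Let $\cC=\R$ with Lebesgue measure, let $\widetilde\cX=\cX$ be the unit circle, and let $\widetilde K$ be the identity.
Consider the two stereographic parametrizations
\[
g(c)=\frac{(2c,\;c^2-1)}{1+c^2},
\qquad
g'(c)=\frac{(2c,\;1-c^2)}{1+c^2}.
\]
The point $g'(0)=(0,1)$ is not in the image of $g$, so $g^{-1}\circ g'$ is undefined at $0$.
A left inverse of $g$ is $h(x,y)=x/(1-y)$, with $h(0,1)=0$.
Then $\tau=h\circ g'$ is defined everywhere: $\tau(c)=1/c$ for $c\ne0$, and $\tau(0)=0$.
\end{example}

\section{Transition-based identifiability via decoding}\label{sec:ident}

We first prove the lifting theorem, using no densities.
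We then introduce attribute potentials.

\subsection{The transition-intersection criterion}

\begin{definition}[Blackwell equivalence and valid transitions]
The models $M,M'\in\cM$ are \emph{Blackwell equivalent on $\Ao$ via} $\tau\in\Aut$ if
\begin{equation}\label{eq:blackwell}
K'\doteq K\tau_\sharp
\qquad\text{and}\qquad
\mu_a=\tau_\sharp\mu'_a\quad\text{for all }a\in\Ao .
\end{equation}
For fixed $M$, let $\cT_K$ be the set of transitions for which some $K'\in\cK$ satisfies the first relation.
Let $\cT_Q$ be the set of transitions for which some $Q'\in\cQ$ satisfies the second.
For a group $\mathfrak G\subseteq\Aut$, write $M\sim_{\mathfrak G}M'$ if \eqref{eq:blackwell} holds for some $\tau\in\mathfrak G$.
\end{definition}

\begin{definition}[Support conditions]
The class $\cM$ has \emph{common $\nu$-support} if $\mu_a\sim\nu$ for every model and every $a\in\cA$.
Equivalently, all densities $d\mu_a/d\nu$ are positive and finite $\nu$-a.e.
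We say that $\Ao$ \emph{covers} $\nu$ if, for every model and every measurable $E\subseteq\cC$,
\[
\nu(E)=0\iff\mu_a(E)=0\text{ for all }a\in\Ao .
\]
\end{definition}

\citet{yi2026} state the lifting theorem for nonempty $\Ao$ under common support.
They prove it under the weaker hypothesis that some probability measure $\pi$ on $\Ao$ has $\int\mu_a\,\pi(da)\sim\nu$ for every model.
Both hypotheses imply covering, since a set that is null for every $\mu_a$ is null for any mixture of them.

\begin{theorem}[Lifting]\label{thm:lift}
Let $\cK$ be $\nu$-Blackwell reducible, and let $\Ao\neq\varnothing$ cover $\nu$.
If $M,M'\in\cM$ are feature equivalent on $\Ao$, then they are Blackwell equivalent on $\Ao$ via some $\tau\in\cT_K\cap\cT_Q$.
In particular, if $\cT_K\cap\cT_Q\subseteq\mathfrak G$, then $M\sim_{\mathfrak G}M'$ for every such $M'$.
\end{theorem}

The proof rests on the following observation, which needs no support condition.
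It is a one-sided form of Lemma~2.1 of \citet{xi2023}, with their assumption of equal images removed.

\begin{lemma}[Decoding]\label{lem:decode}
In Definition~\ref{def:br}, let $K\doteq\widetilde Kg_\sharp$ and $K'\doteq\widetilde Kg'_\sharp$ with $g,g'\in\cG$.
Let $h$ be a left inverse of $g$, and put $\tau=h\circ g'$.
Then any laws $\rho,\rho'$ with $K\rho=K'\rho'$ satisfy
\[
\rho=\tau_\sharp\rho'
\qquad\text{and}\qquad
g\circ\tau=g'\quad\rho'\text{-a.e.}
\]
In particular, every $K\in\cK$ is injective on laws.
\end{lemma}

\begin{proof}
Injectivity of $\widetilde K$ gives $g_\sharp\rho=g'_\sharp\rho'$.
Applying $h_\sharp$ to this equality gives $\rho=\tau_\sharp\rho'$.
Evaluating it on $g(\cC)$ gives $g'(c)\in g(\cC)$ for $\rho'$-a.e.\ $c$, which says that $g(h(g'(c)))=g'(c)$.
For the last assertion take $K'=K$ and $g'=g$, so that $\tau=\id$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
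Choose embeddings $g,g'\in\cG$ for $K,K'$, with left inverses $h,h'$, and put
\[
\tau=h\circ g',\qquad\sigma=h'\circ g .
\]
Lemma~\ref{lem:decode} gives $\mu_a=\tau_\sharp\mu'_a$ for all $a\in\Ao$.
Thus $E$ is null for all observed $\mu_a$ exactly when $\tau^{-1}(E)$ is null for all observed $\mu'_a$.
By covering, this says $\tau_\sharp\nu\sim\nu$.

The lemma also shows that the fixed set $\{g\circ\tau\ne g'\}$ is null for all observed $\mu'_a$.
By covering, $g\circ\tau=g'$ holds $\nu$-a.e.
Applying $h'$ gives $\sigma\circ\tau=\id$ $\nu$-a.e.
Applying $\widetilde K$ gives, for every law $\rho$,
\[
K'\rho=\widetilde Kg'_\sharp\rho=\widetilde Kg_\sharp\tau_\sharp\rho=K\tau_\sharp\rho ,
\]
where the last step uses $\tau_\sharp\rho\ll\tau_\sharp\nu\sim\nu$.

Exchanging the models gives $\sigma_\sharp\nu\sim\nu$ and $\tau\circ\sigma=\id$ $\nu$-a.e.
Hence $\tau\in\Aut$ and \eqref{eq:blackwell} holds, with $K'$ and $Q'$ witnessing $\tau\in\cT_K\cap\cT_Q$.
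If this intersection lies in $\mathfrak G$, so does $\tau$.
\end{proof}

\subsection{Attribute potentials and concept-side transitions}

\begin{definition}[Attribute potential]
Assume common $\nu$-support, write $p_a=d\mu_a/d\nu$, and fix an anchor $a_0\in\cA$.
The \emph{attribute potential} at $a$ is $\Delta_a=\log p_a-\log p_{a_0}$. Equivalently,
\begin{equation}\label{eq:potential}
\mu_a=e^{\Delta_a}\cdot\mu_{a_0}.
\end{equation}
\end{definition}

The potential is defined up to a $\nu$-null set.
The same is true of $\Delta_a\circ\tau$ for a transition $\tau$, because $\tau_\sharp\nu\ll\nu$.
We include the next result for completeness; no other proof in this note uses it.

\begin{theorem}[Density characterization]\label{thm:density}
Assume common $\nu$-support, and let $M,M'\in\cM$ and $a_0\in\cA'\subseteq\cA$.
Let $\tau\in\Aut$ have a.e.\ inverse $\sigma$, and put $r=d(\sigma_\sharp\nu)/d\nu$.
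With identities of functions understood $\nu$-a.e., the following are equivalent:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\mu_a=\tau_\sharp\mu'_a$ for all $a\in\cA'$.
\item $p'_a=(p_a\circ\tau)\,r$ for all $a\in\cA'$.
\item $p'_{a_0}=(p_{a_0}\circ\tau)\,r$, and $\Delta'_a=\Delta_a\circ\tau$ for all $a\in\cA'$.
\end{enumerate}
Thus $\tau\in\cT_Q$ exactly when some $Q'\in\cQ$ satisfies these conditions with $\cA'=\Ao$.
\end{theorem}

\begin{proof}[Proof sketch]
By \eqref{eq:reweight}, the law with density $(p_a\circ\tau)\,r$ is the one that $\tau$ sends to $\mu_a$.
The full proof is in Appendix~\ref{app:density}.
\end{proof}

\section{Extrapolation via reweighting}\label{sec:extra}

To compare the two predictions at a new attribute, we express both through the same kernel $K'$ and the same anchor law $\mu'_{a_0}$.
Only the two weights then remain to be compared.

\begin{theorem}[Extrapolation]\label{thm:extra}
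Let $\cK$ be $\nu$-Blackwell reducible, and let $\cM$ have common $\nu$-support.
Let $M,M'\in\cM$ be feature equivalent on $\Ao$, and fix $a_0\in\Ao$.
Let $\tau$ be any transition satisfying \eqref{eq:blackwell}; one exists by Theorem~\ref{thm:lift}.
For each $a\in\cA$, the following are equivalent:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $K\mu_a=K'\mu'_a$.
\item $\Delta'_a=\Delta_a\circ\tau$ holds $\nu$-a.e.
\item The residual $R_a=\Delta'_a-\Delta_a\circ\tau$ is $\nu$-a.e.\ constant.
\end{enumerate}
In particular, the models are feature equivalent on a set $\Aex\supseteq\Ao$ if and only if (ii) holds for every $a\in\Aex$.
\end{theorem}

\begin{proof}
Compare the two measures
\[
\rho_a=e^{\Delta_a\circ\tau}\cdot\mu'_{a_0}
\qquad\text{and}\qquad
\mu'_a=e^{\Delta'_a}\cdot\mu'_{a_0}.
\]
By \eqref{eq:reweight}, \eqref{eq:blackwell} and \eqref{eq:potential}, we have $\tau_\sharp\rho_a=e^{\Delta_a}\cdot\mu_{a_0}=\mu_a$.
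Hence $\rho_a$ has mass one and is a law, and $K\mu_a=K'\rho_a$ by \eqref{eq:blackwell}.
Since $K'$ is injective on laws (Lemma~\ref{lem:decode}), condition (i) says that $\rho_a=\mu'_a$.
Since $\mu'_{a_0}\sim\nu$, so does (ii).
Condition (iii) says that these two probability measures are proportional, which again means that they are equal.
\end{proof}

This completes the proof of the main result.

\begin{example}[Running example: extrapolation]
In Example~\ref{ex:circle}, let $M$ use $g$ and have concept laws $\mu_a=\mathcal N(a,1)$ for $a\in\R$.
With $a_0=0$, its potentials are $\Delta_a(c)=ac-a^2/2$.
Let $M'$ use $g'$, have positive concept densities, and agree with $M$ at $a=0$.
By Theorem~\ref{thm:extra}, the models agree at $a$ exactly when $\Delta'_a(c)=a/c-a^2/2$ a.e.
The Jacobian factor $c^{-2}$ is never computed.
\end{example}

\section{Applications: Affine and interaction criteria}\label{sec:apps}

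By Theorem~\ref{thm:extra}, the residual $R_a$ vanishes at observed attributes, and extrapolation to $a$ only requires it to be constant.
Normalizing constants can therefore be ignored in both algebraic criteria of \citet{yi2026}.

\begin{theorem}[Affine criterion]\label{thm:affine}
In the setting of Theorem~\ref{thm:extra}, let $\Ao\subseteq\Aex\subseteq\cA$ and $\varphi\colon\cA\to\R^m$.
Suppose that each model in $\cM$ has a map $D\colon\cC\times\cC\to\R^m$ such that, for every $a\in\Aex$,
\[
\Delta_a(c)-\Delta_a(c_0)=\langle\varphi(a)-\varphi(a_0),\,D(c,c_0)\rangle
\qquad\text{for }\nu\otimes\nu\text{-a.e. }(c,c_0).
\]
If $\varphi(\Aex)$ lies in the affine hull of $\varphi(\Ao)$, then $\Delta'_a=\Delta_a\circ\tau$ holds $\nu$-a.e.\ for every $a\in\Aex$, and the models are feature equivalent on $\Aex$.
\end{theorem}

\begin{proof}[Proof sketch]
The difference $R_a(c)-R_a(c_0)$ is affine in $\varphi(a)$ and vanishes on $\Ao$, so it vanishes on $\Aex$.
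The full proof is in Appendix~\ref{app:affine}.
\end{proof}

\begin{corollary}[Interaction criterion]\label{cor:inter}
Let $\cK$ be $\nu$-Blackwell reducible, and let $\cM$ have common $\nu$-support.
Let $\cA$ consist of the subsets of $\{1,\dots,m\}$, and let $\mathcal H\subseteq\cA$ contain $\varnothing$; for example, $\mathcal H$ may be any nonempty downward-closed family.
Suppose that each model has real functions $(u_T)_{T\in\mathcal H}$ with
\[
p_S(c)\propto\exp\Bigl(\sum_{T\in\mathcal H,\ T\subseteq S}u_T(c)\Bigr)
\qquad\text{for all }S\in\cA .
\]
Then two models that are feature equivalent on $\mathcal H$ are feature equivalent on $\cA$.
\end{corollary}

\begin{proof}[Proof sketch]
Induction on $|T|$ shows that $u'_T-u_T\circ\tau$ is constant for every nonempty $T\in\mathcal H$.
The full proof is in Appendix~\ref{app:inter}.
\end{proof}

\section{Discussion}\label{sec:discussion}

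For the lifting theorem, the simplification comes from proving transport first.
The proof in Appendix~C.2 of \citet{yi2026} cancels $\widetilde K$, averages the observed laws, deduces $g_\sharp\nu\sim g'_\sharp\nu$, and defines $\tau$ modulo null sets.
It then cancels $g_\sharp$ twice, once to obtain $\tau_\sharp\nu\sim\nu$ and once to obtain transport.
We retain the cancellation of $\widetilde K$ and the identity $g\circ\tau=g'$, and we arrive at the same transition up to null sets.
The averaging and the comparison of embedded reference measures disappear, and one application of $h_\sharp$ replaces both cancellations of $g_\sharp$.

For extrapolation, the simplification removes an intermediate theorem.
The original proof (Appendices~C.3--C.4 there) inverts $\tau$, applies the Radon--Nikodym chain rule, and passes between density identities and potential identities in both directions.
The factor $r$ returns in its Appendix~C.5, where an integration eliminates an additive constant.
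The single identity $\tau_\sharp\rho_a=\mu_a$ replaces all of these steps.

The shorter proof also shows where positivity matters.
Suppose only that $\mu_{a_0}\sim\nu$ in every model, so that $\Ao$ still covers $\nu$.
Replacing $e^{\Delta_a}$ by $L_a=d\mu_a/d\mu_{a_0}$ in the proof of Theorem~\ref{thm:extra} shows that the models agree at $a$ exactly when $L'_a=L_a\circ\tau$ a.e., even if these ratios vanish on sets of positive measure.
This allows interventions that truncate the support.
It does not address concept distributions that are singular with respect to the anchor.

\appendix

\section{Related works}\label{app:related}

\subsection{Transition-based identifiability}

Composing one generator with the inverse of another is a standard device, and \citet{khemakhem2020} use it after removing a shared noise channel.
\citet[Lemma~2.1 and Theorem~2.2]{xi2023} show for Borel generators that this composite transports the latent laws, and they derive an intersection criterion.
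Their lemma is the closest precursor of Lemma~\ref{lem:decode}.
It assumes that all generators have the same image, which makes the composite a bijection from the outset and excludes Example~\ref{ex:circle}.

\citet{squires2026} introduce Blackwell reducibility and valid transition sets for unconditional models.
Their general result relates two models by Markov kernels, and they state the deterministic version under continuity and full-support assumptions.
They also use injectivity of a mixing kernel to pass from a relation between kernels to a relation between laws, as we do in Theorem~\ref{thm:extra}.
\citet{yi2026} give the conditional, purely measurable theorem proved here.

\subsection{Likelihood ratios and extrapolation}

The preservation of likelihood ratios by a map that loses no information belongs to the classical theory of sufficiency \citep{halmos1949}.
Identity \eqref{eq:reweight} and measurable left inverses are textbook tools.
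Describing a dominated family through its common null sets is also an idea of \citet{halmos1949}.
Their Lemma~7 says that a countable subfamily has the same common null sets.
For a fixed pair of models, our covering condition is therefore equivalent to the mixture condition of \citet{yi2026}; we use it because it spares the proof from forming the mixture.

Subtracting log-densities across conditions to remove a Jacobian is familiar from nonlinear ICA \citep{hyvarinen2019,khemakhem2020}.
\citet{vonkugelgen2025} prove extrapolation to the span of the observed relative perturbations in Gaussian mean-shift models.
The general criterion in terms of attribute potentials, its affine and interaction forms, and the use of normalization to remove an additive constant are due to \citet{yi2026}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:density}}\label{app:density}

Since $\tau\circ\sigma=\id$ a.e., we have $\tau_\sharp(\sigma_\sharp\nu)=\nu$.
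In particular, $\sigma_\sharp\nu$ is $\sigma$-finite, and $\tau_\sharp(r\cdot\nu)=\nu$.
By \eqref{eq:reweight},
\[
\tau_\sharp\bigl(((p_a\circ\tau)\,r)\cdot\nu\bigr)=p_a\cdot\nu=\mu_a .
\]
The map $\tau_\sharp$ is injective on laws, because $\sigma_\sharp$ undoes it.
Hence $\mu_a=\tau_\sharp\mu'_a$ exactly when $p'_a=(p_a\circ\tau)\,r$ a.e., which proves (i)$\iff$(ii).

Conditions (ii) and (iii) both contain the density identity at $a_0$, whose sides are then positive and finite a.e.
Dividing the identity at $a$ by the identity at $a_0$ is therefore reversible, and it gives $e^{\Delta'_a}=e^{\Delta_a\circ\tau}$.
This proves (ii)$\iff$(iii).
The assertion about $\cT_Q$ restates its definition. \qed

\subsection{Proof of Theorem~\ref{thm:affine}}\label{app:affine}

The map $\tau\times\tau$ sends $\mu'_{a_0}\otimes\mu'_{a_0}$ to $\mu_{a_0}\otimes\mu_{a_0}$, and both measures are equivalent to $\nu\otimes\nu$.
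We may therefore evaluate the hypothesis for $M$ at $(\tau(c),\tau(c_0))$.
Subtracting it from the hypothesis for $M'$ gives, for every $b\in\Aex$ and a.e.\ $(c,c_0)$,
\[
R_b(c)-R_b(c_0)=\bigl\langle\varphi(b)-\varphi(a_0),\;D'(c,c_0)-D(\tau(c),\tau(c_0))\bigr\rangle .
\]
For $a\in\Aex$, write $\varphi(a)-\varphi(a_0)=\sum_{i=1}^n\alpha_i(\varphi(a_i)-\varphi(a_0))$ with $a_i\in\Ao$.
Each $R_{a_i}$ vanishes a.e.\ by Theorem~\ref{thm:extra}, so
\[
R_a(c)-R_a(c_0)=\sum_{i=1}^n\alpha_i\bigl(R_{a_i}(c)-R_{a_i}(c_0)\bigr)=0
\qquad\text{for a.e. }(c,c_0).
\]
By Fubini's theorem, $R_a$ is a.e.\ constant.
Theorem~\ref{thm:extra} now gives both conclusions. \qed

\subsection{Proof of Corollary~\ref{cor:inter}}\label{app:inter}

Take $\Ao=\mathcal H$ and $a_0=\varnothing$, let $\tau$ come from Theorem~\ref{thm:lift}, and put $v_T=u'_T-u_T\circ\tau$.
For every $S\in\cA$,
\[
R_S=\text{constant}+\sum_{T\in\mathcal H,\ \varnothing\ne T\subseteq S}v_T\qquad\nu\text{-a.e.}
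\]
For nonempty $S\in\mathcal H$, the left side vanishes by Theorem~\ref{thm:extra}, and the sum consists of $v_S$ and terms indexed by smaller members of $\mathcal H$.
By induction on $|S|$, every such $v_S$ is a.e.\ constant.
Hence $R_S$ is a.e.\ constant for all $S\in\cA$, and Theorem~\ref{thm:extra} gives feature equivalence on $\cA$. \qed

\end{document}
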